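# Undecidability in Sums-of-Squares Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-policy iteration refines a program invariant by alternating Sums-of-Squares (SOS) programs and linear programs. Adjé, Garoche and Magron proved that its iterates converge. We determine how far this guarantee can be made effective, in exact arithmetic.

We show that the iteration can simulate a counter machine. Its termination is undecidable for loops of fixed dimension with one linear update and quadratic guards, when the quadratic templates and initial bounds are those synthesized by the method itself. This holds for every choice of optimal multipliers. Termination is also undecidable for one fixed affine loop without tests and fixed quadratic templates, when the initial bounds are the input. If multipliers of least norm are selected, no algorithm approximates the limit within $1/3$.

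Two guarantees remain. If multipliers are kept as long as they stay optimal, a certified stopping test exists. For every selection rule, a residual tolerance $\delta$ stops the iteration within $2^{N^{O(1)}}\lceil\log_2(\Delta/\delta)\rceil$ steps, where $N$ is the dimension of the SOS programs and $\Delta>\delta$ is the initial range of the bounds. An exponential factor is necessary.

## 1 Introduction

Questions about the values reached by a numerical program are undecidable in general. Static analysis therefore replaces the program with a simpler fixpoint equation. In a template domain, the unknowns of this equation are upper bounds on finitely many polynomials in the program variables.

Adjé, Garoche and Magron [AGM15] give such an analysis for loops with polynomial updates and guards. They synthesize a template, relax the abstract semantics with SOS certificates, and lower the bounds by min-policy iteration. Their Theorem 5.1 states that the iterates are sound, decrease and converge. It does not say whether the algorithm stops, or when an iterate is close to the limit.

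One might expect effective answers, because the relaxed fixpoint equation is semialgebraic and its least solution is computable by quantifier elimination. We show that the iteration itself is nevertheless a universal computer, already on loops of the following form.

```
(x, z, s) in a box;
while (quadratic inequalities on x, z, s) { (x, z, s) = (z, 0, 0); }
```

Such a program exits or reaches the origin within two steps. The long computation takes place in the analyzer.

### Related Works

Min-policy iteration was brought to static analysis in [CGG+05, GGTZ07], where finitely many policies suffice. The extension to quadratic templates [AGG12] has a continuum of policies and converges possibly in infinite time. Gawlitza and Seidl [GS12] point out that it need not terminate or return the least fixpoint, whereas their max-strategy iteration does both; see also [GSA+12]. The recent termination results for max-min policy iteration in [MS26] concern piecewise affine equations. We know of no earlier undecidability result, and no general iteration bound, for the semidefinite or SOS versions of min-policy iteration.

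For finite games and Markov decision processes, policy iteration can take exponentially many steps [Fri09, Fea10], and predicting its behavior can be PSPACE-complete [FS15]. All these questions are decidable. Monniaux [Mon26] proves that the existence of polyhedral invariants is undecidable, but there the shape of the invariant is not fixed. The undecidability of the convergence set of Newton's method in [BCSS98] concerns machines with arbitrary real inputs. Our inputs are rational and our iterations always converge.

Policy iteration is a form of Newton's method [PB79]. For positive polynomial systems, Esparza, Kiefer and Luttenberger [EKL10] prove linear convergence after a threshold, and show that one bit can cost exponentially many steps. Bounds in terms of the encoding size are given in [SEY13]. Our count in Section 5 concerns the residual. It has no threshold, and its constant does not depend on the coefficients.

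Our simulation borrows two familiar devices: alternating between two registers, as in [Bra95], and storing signed numbers as differences in order to obtain a monotone map, as in [BKN+19].

### Contributions

All statements concern exact arithmetic.

- **Termination is undecidable** for the complete analysis of [AGM15], in fixed dimension and degree two (Theorem 4.3). In our instances the relaxation has no gap along the run, all runs have the same iterates, and these converge quadratically to the least fixpoint.
- **Tests are not needed** if the templates and initial bounds are supplied by the user (Theorem 4.4).
- **No computable error bound exists** for the algorithm as stated, which permits any optimal multiplier. Under least-norm selection, a bound can approach $1$ for an uncomputably long time and then drop to $1/4$ (Theorem 4.5). This statement cannot be extended to every selection rule (Proposition 5.2).
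- **Stopping on a residual tolerance** takes a number of steps logarithmic in the tolerance, with a singly exponential factor (Theorem 5.4). An exponential factor is necessary (Proposition 5.5).

### Organization of the paper

Section 2 recalls the analysis. Section 3 builds loops with a prescribed relaxed semantics. Section 4 proves the undecidability results, and Section 5 proves the remaining guarantees.

## 2 Piecewise Polynomial Systems: Relaxed Semantics and Policy Iteration

Vectors are ordered componentwise. We write $\mathbf 1$ for the all-ones vector, $t_+=\max(t,0)$, and $\rho$ for the spectral radius. Squares and square roots of vectors are taken componentwise.

A system has a compact initial set $X^{\rm in}\subset\mathbb R^d$, a loop condition $X^0$, and a finite partition $(X^i)_{i\in\mathcal I}$ of $\mathbb R^d$. These sets are described by polynomial inequalities $r^{\rm in}\le0$, $r^0\le0$ and $r^i\le0$, some of which may be strict. A state $\xi\in X^0\cap X^i$ is sent to $T^i(\xi)$, where $T^i$ is polynomial.

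### 2.1 Relaxed semantics

Fix a finite set $\mathbb P$ of templates of degree at most $2m$. A pair $(\lambda,\beta)\in\mathbb R_+^{\mathbb P}\times\mathbb R$ is *certified* for $(i,q)\in\mathcal I\times\mathbb P$ if

$$\beta+\sum_{q'\in\mathbb P}\lambda(q')q'-q\circ T^i=\sigma-\langle\mu,r^i\rangle-\langle\gamma,r^0\rangle, \tag{1}$$

where $\sigma$ and the entries of $\mu,\gamma$ are SOS, and each term on the right has degree at most $2m\deg T^i$. For every $w\in\mathbb R^{\mathbb P}$ and $\xi\in X^0\cap X^i$, such a pair satisfies

$$\lambda\cdot w+\beta\ \ge\ q(T^i(\xi))+\sum_{q'}\lambda(q')\big(w(q')-q'(\xi)\big). \tag{2}$$

Let $f_{i,q}(w)$ be the infimum of $\lambda\cdot w+\beta$ over certified pairs. Let $b(q)$ be the infimum of the numbers $\eta$ such that $\eta-q=\sigma-\langle\mu,r^{\rm in}\rangle$, with SOS multipliers and terms of degree at most $2m$. As in [AGM15], $b$ is taken to be finite. The relaxed semantics is

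$$F(w)(q)=\max\Big\{b(q),\ \max_i f_{i,q}(w)\Big\}.$$

This is the map $F^{\mathcal R}$ of [AGM15], after the substitution $\eta=\lambda\cdot w+\beta$. Each $f_{i,q}$ is monotone and upper semicontinuous, being an infimum of monotone affine functions.

### 2.2 Policy iteration

A *run* starts from $w^0\in\mathbb R^{\mathbb P}$ with $F(w^0)\le w^0$. It *terminates* at $w^k$ if $F(w^k)=w^k$. Otherwise it *aborts* if some infimum $f_{i,q}(w^k)$ is not attained. In the remaining case it selects optimal pairs $(\lambda^k_{i,q},\beta^k_{i,q})$ and takes for $w^{k+1}$ the least solution of

$$v\ge b,\qquad v(q)\ge\lambda^k_{i,q}\cdot v+\beta^k_{i,q}\quad\text{for all }i,q. \tag{3}$$

Equivalently, $w^{k+1}$ minimizes $\mathbf 1\cdot v$ subject to (3). By [AGM15, Theorem 5.1 and its proof], the iterates are post-fixpoints and

$$b\le w^{k+1}\le F(w^k)\le w^k. \tag{4}$$

We write $w^\infty$ for the limit, or for the last iterate of a finite run.

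### 2.3 Initialization and templates choice

The *complete analysis* [AGM15, Section 5.3] first minimizes a real number $W$ over polynomials $p$ of degree at most $2m$. The constraints are SOS certificates for

$$p\le0\ \text{ on }X^{\rm in},\qquad p\circ T^i\le p\ \text{ on }X^0\cap X^i,$$

and the requirement that $W+p-\|\xi\|_2^2$ be SOS. It then runs policy iteration with $\mathbb P=\{\xi_1^2,\dots,\xi_d^2,p\}$, starting from $w^0(\xi_j^2)=W$ and $w^0(p)=0$.

In all our examples $m=1$ and the partition has a single cell, so we drop the index $i$.

## 3 Loops with a Prescribed Relaxed Semantics

### 3.1 Admissible functions

A *circuit* on $e\in\mathbb R^n$ is a list of gates $h=(h_1,\dots,h_r)$ defined recursively by

$$h_a(e)=A_a(e,h(e))_+,\qquad A_a(e,s)=L_a(e)+\sum_{a'<a}\kappa_{aa'}s_{a'}^2,$$

where $L_a$ is linear and $\kappa_{aa'}\ge0$. A function is *admissible* if it has the form

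$$g(e)=\hat g(e,h(e)),\qquad \hat g(e,s)=\ell(e)-\sum_a\omega_as_a^2,$$

where $\ell$ is affine and the *weights* $\omega_a$ are nonnegative. All coefficients are rational. By induction each $h_a^2$ is $C^1$, so $g$ is $C^1$.

**Lemma 3.1 (Tangent certificates).** *Let $g$ be admissible, $\bar e\in\mathbb R^n$ and $\bar s=h(\bar e)$. There are $\theta_a\ge0$ such that, identically in $(e,s)$,*

$$g(\bar e)+\nabla g(\bar e)\cdot(e-\bar e)=\hat g(e,s)+\sum_a\theta_a\Big[(s_a-\bar s_a)^2+2\bar s_a\big(s_a-A_a(e,s)\big)\Big].$$

*Moreover, $g$ is concave.*

*Proof.* Define $\theta_a=\omega_a+2\sum_{a'>a}\theta_{a'}\bar s_{a'}\kappa_{a'a}$ by downward induction. The bracket equals $s_a^2+\bar s_a^2-2\bar s_aA_a(e,s)$. Hence all terms in $s$ cancel, and the right side is an affine function of $e$ alone.

Substitute $s=h(e)$. Each bracket is then nonnegative, and it vanishes at $e=\bar e$. So the affine function lies above $g$ and touches it at $\bar e$, which makes it the tangent. Since $g$ lies below all its tangents, it is concave. ∎

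### 3.2 The loop and its policies

Fix a circuit. Let $G=(G_1,\dots,G_n)$, where each $G_j$ is the minimum of finitely many admissible functions, called its *pieces*. We require that one piece of $G_j$ be a constant $c_j\in[0,1]$, and that

$$h(\mathbf 1)\le\mathbf 1,\qquad G(\mathbf 1)=c. \tag{5}$$

The loop $\mathcal S(G)$ has variables $\xi=(x,z,s)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^r$ and update $T(x,z,s)=(z,0,0)$. Its initial set is the box given by $x_j^2\le\frac14$, $z_j^2\le4$, $s_a^2\le4$. Its loop condition consists of the quadratic inequalities

$$\varphi_a:=A_a(x^2-\mathbf 1,s)-s_a\le0,\qquad \psi_{j,g}:=z_j^2-1-\hat g(x^2-\mathbf 1,s)\le0,$$

for all gates $a$, all $j$, and all pieces $g$ of $G_j$.

**Example (Running example).** For $r\ge1$, let $B=2^r$, $h_1=(e_1)_+$ and $h_{a+1}=h_a^2$ for $a<r$. Set

$$G_1(e)=\min\{\tfrac14,\ e_1-(e_1)_+^B/B\},\qquad G_2(e)=\min\{\tfrac14,\ e_1-\tfrac12(e_1)_+^2\}.$$

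Condition (5) holds, and $\mathcal S(G)$ has $r+4$ variables. Its run is computed in Section 5.3.

Let $w[e]$ be the vector of bounds that equals $1+e_j$ on $x_j^2$ and agrees with $b$ on every other template. Call $e$ *regular* if $e$ and $G(e)$ lie in $[-\frac34,1]^n$, $h(e)\le\mathbf 1$, and every piece active at $e$ has a nonnegative gradient there.

**Proposition 3.2 (Realization).** *The complete analysis of $\mathcal S(G)$ has the following properties.*

1. *The synthesis problem has a unique optimal pair $(p,W)$, and $b=w[-\frac34\mathbf 1]$. Every run has $w^1=w[c]$.*
2. *If $\bar e$ is regular, all infima at $w[\bar e]$ are attained, with no relaxation gap, and $F(w[\bar e])=w[G(\bar e)]$. The optimal multipliers for $x_j^2$ vanish outside the templates $x_1^2,\dots,x_n^2$. They form the convex hull of the gradients of the active pieces of $G_j$.*
3. *Suppose that a step is taken from $w^k=w[\bar e]$ with $\bar e$ regular, and let the rows of $\Lambda$ be the multipliers selected for $x_1^2,\dots,x_n^2$. Then $w^{k+1}=w[e^+]$, where $e^+$ is the least solution of*

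$$e\ge-\tfrac34\mathbf 1,\qquad e\ge G(\bar e)+\Lambda(e-\bar e). \tag{6}$$

*Proof.* Put $R=n/4+4n+4r$. Whenever $e\ge-\mathbf 1$ and $G(e)\ge-\mathbf 1$, the state

$$\xi(e)=\big(\sqrt{\mathbf 1+e},\ \sqrt{\mathbf 1+G(e)},\ h(e)\big)$$

belongs to $X^0$. If also $e,G(e),h(e)\le\mathbf 1$, this state satisfies $z_j^2<4$, $s_a^2<4$ and $\|\xi(e)\|_2^2<R$.

**1.** The pair $p=\|\xi\|_2^2-R$, $W=R$ is feasible. Indeed, $p$ is the sum of the polynomials defining the box, and $p-p\circ T=\|x\|_2^2+\|s\|_2^2$.

For any feasible pair, the SOS polynomial $W+p-\|\xi\|_2^2$ is at most $W-R$ at each vertex of the box. So $W\ge R$. If $W=R$, this sum of squares of affine functions vanishes at all vertices, hence identically. This proves uniqueness. The inequalities defining the box, together with evaluation at a vertex, give $b(x_j^2)=\frac14$, $b(z_j^2)=b(s_a^2)=4$ and $b(p)=0$.

The constant piece certifies the pair $(0,1+c_j)$ for $x_j^2$. The state $\xi(\mathbf 1)$ satisfies all bounds of $w^0$ strictly. By (2) and (5), this pair is therefore the only optimal one at $w^0$. Likewise $(0,0)$ is optimal for $z_j^2$ and $s_a^2$, and $(0,\sum_j(1+c_j)-R)$ is optimal for $p$. These last values lie below $b$. Thus $w^1=F(w^0)=w[c]$, which is below $w^0$ and different from it.

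**2.** Let $g$ be an active piece of $G_j$. Put $\lambda=\nabla g(\bar e)\ge0$ and $\beta=1+g(\bar e)-\lambda\cdot(\mathbf 1+\bar e)$. Lemma 3.1 with $e=x^2-\mathbf 1$ reads

$$\beta+\lambda\cdot x^2-z_j^2=\sum_a\theta_a(s_a-\bar s_a)^2-\psi_{j,g}-\sum_a2\theta_a\bar s_a\varphi_a. \tag{7}$$

This is a certificate with value $1+G_j(\bar e)$ at $w[\bar e]$, and so is any convex combination of such identities. By (2) at $\xi(\bar e)$, this value is optimal, and it is attained by a state.

Conversely, let $(\lambda,\beta)$ be optimal. The same inequality forces $\lambda$ to vanish on $z_l^2$, $s_a^2$ and $p$, whose bounds are strict at $\xi(\bar e)$. Applying (2) at $\xi(e)$, for $e$ near $\bar e$, then gives

$$G_j(e)\le G_j(\bar e)+\lambda\cdot(e-\bar e).$$

So $\lambda$ is a supergradient of the concave function $G_j$, that is, a convex combination of active gradients.

For $z_j^2$ and $s_a^2$, the pair $(0,0)$ is optimal. For $p$, summing the certificates (7) over $j$ gives the value $\sum_j(1+G_j(\bar e))-R<0$, which is attained at $\xi(\bar e)$. Taking the maximum with $b$ yields $F(w[\bar e])=w[G(\bar e)]$.

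**3.** By (4), $w^{k+1}=w[e]$ for some $e\le\bar e$. For vectors of this form, the constraints (3) on the templates $x_j^2$ are exactly (6). The other constraints hold automatically, because they hold at $w[\bar e]$ and their right sides are monotone. ∎

**Remark.** The lower bounds in this proof only use evaluation at states. Hence, for every $m>1$, the same $p$ is optimal, though perhaps not uniquely, and the rest of the proposition holds with this choice.

## 4 Policy Iteration Simulates Counter Machines

A two-counter machine has finitely many labels, one of which is halting. Every other label $l$ carries an instruction on a counter $\mathsf n$, of one of two kinds:

- increment $\mathsf n$ and go to $l'$;
- if $\mathsf n=0$ go to $l'$, and otherwise decrement $\mathsf n$ and go to $l''$.

There is a machine for which it is undecidable whether a given initial configuration leads to the halting label [Min67, Chapter 14]. We fix such a machine.

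### 4.1 Encoding the machine

Let $\nu$ be the number of labels plus two. The code $[\mathsf c]\in\mathbb N^\nu\setminus\{0\}$ of a configuration $\mathsf c$ lists the indicator vector of its label and its two counters.

**Lemma 4.1.** *There are rational linear forms $M_a$ and rational vectors $\alpha_a$ such that*

$$H(u)=\sum_{a=1}^{r_0}(M_au)_+^2\,\alpha_a$$

*sends the code of each non-halting configuration to the code of its successor, and the code of each halting configuration to $0$.*

*Proof.* Let $E_l$ and $E_{\mathsf n}$ be the coordinate vectors. We sum the following terms over the non-halting labels $l$. For each of the two counters, include

$$\tfrac12\big((u_l+u_{\mathsf n})_+^2-(u_l)_+^2-(u_{\mathsf n})_+^2\big)E_{\mathsf n},$$

which equals $u_lu_{\mathsf n}E_{\mathsf n}$ on codes. For an increment, add $(u_l)_+^2(E_{l'}+E_{\mathsf n})$. For a test, add

$$(u_l-u_{\mathsf n})_+^2E_{l'}+\big((u_l)_+^2-(u_l-u_{\mathsf n})_+^2\big)(E_{l''}-E_{\mathsf n}).$$

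On a code, all these terms vanish unless $u_l=1$. In that case $(u_l-u_{\mathsf n})_+^2$ is the indicator of $u_{\mathsf n}=0$, and the sum is the next code. ∎

Put $n=2\nu+1$ and $\Gamma=1/(32nr_0)$. By rescaling the forms and multiplying $H$ by a small positive rational, we arrange that $|M_au|\le\frac12\|u\|_\infty$ and $\|\alpha_a\|_\infty\le\Gamma$. The map $H$ is $C^1$ and positively homogeneous of degree two. It now performs one machine step on positive multiples of codes.

Split $e\in\mathbb R^n$ as $(e_0,e_U,e_V)\in\mathbb R\times\mathbb R^\nu\times\mathbb R^\nu$. The two *registers* are

$$u=e_U-e_0\mathbf 1,\qquad v=e_V-e_0\mathbf 1.$$

Define $g=(g_0,g_U,g_V)$ by

$$g_0=\frac{\mathbf 1\cdot e}{2n}-\Gamma\sum_a\big((M_au)_+^2+(M_av)_+^2\big),\qquad g_U=g_0\mathbf 1-H(v),\qquad g_V=g_0\mathbf 1-H(u).$$

The common term $g_0$ provides concavity and monotonicity, and it cancels in the registers.

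Each component of $g$ is admissible. There are $2r_0$ gates $L_a(e)_+$, with $|L_a(e)|\le\|e\|_\infty$ and $L_a(\mathbf 1)=0$. The weights of a component lie in $[0,2\Gamma]$, so their sum is at most $1/(8n)$. Consequently,

$$g(t\mathbf 1)=\tfrac t2\mathbf 1\ \text{ for all }t,\qquad \frac1{4n}\le\partial_lg_j\le\frac3{4n}\ \text{ on }[-1,1]^n. \tag{8}$$

On $\Omega=[0,\frac14]^n$, this gives

$$\frac{\mathbf 1\cdot e}{4n}\le g_j(e)\le\tfrac34\|e\|_\infty<\tfrac15. \tag{9}$$

For an initial configuration $\mathsf c$, define $c\in[\frac15,\frac14]^n$ by

$$c_0=\tfrac15,\qquad c_U=\tfrac15\mathbf 1+\frac{[\mathsf c]}{20\|[\mathsf c]\|_\infty},\qquad c_V=\tfrac15\mathbf 1.$$

Let $e^1=c$, and let $e^{k+1}$ solve the Newton equation

$$e=g(e^k)+Dg(e^k)(e-e^k). \tag{10}$$

**Proposition 4.2 (Simulation).**

1. *The sequence is well defined and rational. It satisfies $0\le e^{k+1}\le e^k$ and $\|e^{k+1}\|_\infty\le\|e^k\|_\infty^2$. Moreover, $e^{k+1}$ is the least solution of (10) with $=$ replaced by $\ge$.*
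2. *The conditions $e^k=0$, $e^k_0=0$ and $g(e^k)=e^k$ are equivalent.*
3. *If the machine does not halt from $\mathsf c$, these conditions never hold. If it halts after $S$ steps, they first hold at $k=S+2$ or $k=S+3$.*

*Proof.* **1.** We show inductively that $e^k\in\Omega$ and $g(e^k)\le e^k$. For $k=1$ this follows from (9). Put $\Lambda=Dg(e^k)$. By (8), the matrix $Q=(I-\Lambda)^{-1}=\sum_j\Lambda^j$ is nonnegative, with row sums at most $4$. So (10) has a unique solution, and it is the least solution of the inequality. We have

$$e^k-e^{k+1}=Q\big(e^k-g(e^k)\big)\ge0,\qquad e^{k+1}=Q\big(g(e^k)-\Lambda e^k\big).$$

By Euler's identity, each coordinate of $g(e^k)-\Lambda e^k$ has the form $\sum_a\omega_ah_a(e^k)^2$. It thus lies between $0$ and $\|e^k\|_\infty^2/(8n)$, which gives the stated bounds. Concavity gives $g(e^{k+1})\le e^{k+1}$.

**2.** This follows from (9) and $g(e^k)\le e^k$.

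**3.** Subtract row $0$ of (10) from the other rows. The registers of two consecutive iterates satisfy

$$u^+=-H(v)-DH(v)(v^+-v),\qquad v^+=-H(u)-DH(u)(u^+-u).$$

Suppose that $v=0$. Since $H(0)=0$ and $DH(0)=0$, the first equation gives $u^+=0$. The second equation and Euler's identity then give

$$v^+=-H(u)+DH(u)u=H(u).$$

Thus $(u,0)\mapsto(0,H(u))$ exactly, and by symmetry $(0,v)\mapsto(H(v),0)$.

It follows that, up to the halting time, one register of $e^k$ is zero and the other is a positive multiple of the code reached after $k-1$ machine steps. In particular $e^k\ne0$. If the machine halts after $S$ steps, both registers of $e^{S+2}$ vanish. Then all gates vanish at $e^{S+2}$, and the formula in part 1 gives $e^{S+3}=0$. ∎

### 4.2 Termination

Let $\mathcal S_{\mathsf c}=\mathcal S(G)$ with $G_j=\min\{g_j,c_j\}$. Condition (5) follows from (8). These loops have a fixed dimension and differ only in the constant terms of $n$ guards.

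**Theorem 4.3 (Undecidability of termination).** *The complete analysis of $\mathcal S_{\mathsf c}$ with $m=1$ satisfies the following.*

1. *No run aborts. All runs have the same rational iterates, and there is no relaxation gap at any of them.*
2. *The iterates reach, or converge quadratically to, the least fixpoint of $F$. This fixpoint has the bound $1$ on $x_0^2$.*
3. *The run terminates if and only if the machine halts from $\mathsf c$. This is also equivalent to $w^k(x_0^2)\le1$ for some $k$.*

*Hence it is undecidable whether the analysis terminates, and whether it ever establishes the true invariant $x_0^2\le1$ as a template bound.*

*Proof.* **1.** By (8) and (9), every point of $\Omega$ is regular, and $g_j$ is the only active piece of $G_j$ there. Propositions 3.2 and 4.2 give $w^k=w[e^k]$ for $k\ge1$, as long as the run lasts.

**2.** The vector $w[0]$ is a fixpoint, and Proposition 4.2 gives the convergence. For $t\in[-\frac34,0]$, the point $t\mathbf 1$ is regular, so $F(w[t\mathbf 1])=w[\frac t2\mathbf 1]$. Every fixpoint dominates $b$. It therefore dominates $F^j(b)=w[-\frac34 2^{-j}\mathbf 1]$ for all $j$, and hence $w[0]$.

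**3.** Apply parts 2 and 3 of Proposition 4.2. ∎

When the user chooses the templates, as in [AGG12], the guards can be turned into templates.

**Theorem 4.4 (A fixed loop without tests).** *There are an affine loop without tests, with a single initial state, and a finite set of quadratic templates, all rational, with the following property for $m=1$. From each configuration $\mathsf c$ one can compute a rational post-fixpoint $w^0$ such that no run from $w^0$ aborts, all such runs have the same iterates, and they terminate if and only if the machine halts from $\mathsf c$.*

*Proof.* Take $X^0=\mathbb R^d$ and $T(x,z,s)=(z,0,\mathbf 1)$. Define $\xi(e)$ as before, with $g$ in place of $G$. The initial set is given by $\|\xi-\xi(0)\|_2^2\le0$, where $\xi(0)=(\mathbf 1,\mathbf 1,0)$. The templates are the polynomials $x_j^2$, $\varphi_a$ and $\psi_j:=\psi_{j,g_j}$.

If $\eta>q(\xi(0))$, the quadratic $\eta-q+M\|\xi-\xi(0)\|_2^2$ is nonnegative, hence SOS, for large $M$. Thus $b(q)=q(\xi(0))$. This value is $1$ on $x_j^2$ and $0$ on the other templates. Define $w[e]$ as before, and let $\bar e\in\Omega$.

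Identity (7) is still a certificate, with $\varphi_a$ and $\psi_j$ now read as templates whose bound is zero. These templates are nonpositive at every $\xi(e)$. So (2) shows, as before, that $f_{x_j^2}(w[\bar e])=1+g_j(\bar e)\le2$, and that every optimal multiplier restricts to $\nabla g_j(\bar e)$ on the templates $x_l^2$.

Now let $q$ be one of the other templates. Then $q\circ T$ is

$$L_a(z^2-\mathbf 1)-1\qquad\text{or}\qquad-\frac12-\frac{\mathbf 1\cdot z^2}{2n}+\sum_a\omega_a.$$

Both are affine in $z^2$ and nonpositive for $z^2\in[0,2]^n$. Hence $-q\circ T$ is a nonnegative combination of $1$, the $z_l^2$ and the $2-z_l^2$. Combining this with the certificates (7) gives $f_q(w[\bar e])\le0$.

This infimum is attained. Since nonnegative quadratics are SOS, it is the infimum over $\lambda\ge0$ of the supremum over $\xi$ of the right side of (2). That function of $\lambda$ is lower semicontinuous and somewhere finite. It is coercive, because the state $(0,0,\mathbf 1)$ satisfies all template bounds strictly.

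Therefore $F(w[\bar e])=w[g(\bar e)]$ on $\Omega$. The proof of Proposition 3.2(3) applies with the lower bound $0$ in place of $-\frac34\mathbf 1$. Starting from $w^0=w[c]$, we obtain $w^k=w[e^{k+1}]$, and Proposition 4.2 concludes. ∎

### 4.3 The limit

So far, the undecidable event changes the bounds by a tiny amount. We now amplify it. A run on $\mathcal S(G)$ is *least-norm* if it always selects, for each template $x_j^2$, the optimal multiplier of least Euclidean norm. Such runs are permitted by [AGM15].

Extend the map $G$ of Theorem 4.3 by two coordinates $e_\circ,e_*$ and one gate $(e_0)_+$. The old components are unchanged, and the new ones are

$$G_\circ=\min\{\tfrac14,\ e_0-\tfrac12(e_0)_+^2\},\qquad G_*=\min\{\tfrac34,\ 3e_0,\ e_0+e_*\}.$$

Condition (5) still holds. Call the resulting loop $\mathcal S'_{\mathsf c}$.

**Theorem 4.5 (No computable error bound).** *Consider a least-norm run of the complete analysis of $\mathcal S'_{\mathsf c}$, with $m=1$.*

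1. *If the machine does not halt from $\mathsf c$, then $w^\infty(x_*^2)=1$.*
2. *If it halts after $S$ steps, then $w^k(x_*^2)\ge1$ for all $k\le S+2$, and the run terminates with $w^\infty(x_*^2)=\frac14$.*

*Hence no algorithm, given the loop, approximates $w^\infty(x_*^2)$ within $1/3$. No computable function of the loop bounds the first $k$ with $\|w^k-w^\infty\|_\infty\le1/2$.*

*Proof.* The old rows of (6) do not involve the new coordinates, so the old coordinates follow Proposition 4.2. The first iterate has $e^1_\circ=\frac14$ and $e^1_*=\frac34>3e_0^1$.

Suppose that $0<e_0^k\le\frac15$ and $e_*^k\ge3e^k_0$. The only active pieces of $G_\circ$ and $G_*$ are then $e_0-\frac12(e_0)_+^2$ and $3e_0$. The point is regular, and (6) gives

$$e_*^{k+1}=3e_0^{k+1},\qquad e_\circ^{k+1}=G_\circ(e^{k+1})+\tfrac12\big(e_0^k-e_0^{k+1}\big)^2. \tag{11}$$

**1.** If the machine does not halt, (11) holds for all $k\ge1$, and $e_*^k\to0$.

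**2.** Let $K\ge S+2$ be the first index with $e_0^K=0$. All old coordinates vanish at $e^K$, and so does $e_*$. By (11), $e_\circ^K>G_\circ(e^K)$, so the run takes another step.

The point $e^K$ is regular, and both $3e_0$ and $e_0+e_*$ are active there. On the templates $(x_0^2,x_*^2)$, the optimal multipliers for $x_*^2$ are $(1+2t,1-t)$ with $t\in[0,1]$. The squared norm $2+2t+5t^2$ is least at $t=0$. The corresponding row of (6) is

$$e_*\ge e_0+e_*.$$

The least solution therefore has $e_*=-\frac34$ and all other coordinates zero. This is a regular fixpoint of $G$, so the run terminates.

An approximation within $1/3$ would distinguish $1$ from $\frac14$. A computable bound on the stated index would bound $S$. Either would decide halting. ∎

## 5 Effective Guarantees for Policy Iteration

We return to arbitrary systems, templates and degrees. It is convenient to regard $v(q)\ge b(q)$ as one more row of (3), indexed by $({\rm in},q)$, whose only certified pair is $(0,b(q))$.

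A *selection* is a map $\tau:\mathbb P\to\mathcal I\cup\{{\rm in}\}$. Keeping the rows $(\tau(q),q)$ defines a map $f_\tau$ and, at step $k$, an affine map $\phi^k_\tau(v)=\Lambda^k_\tau v+\beta^k_\tau$. We have $f_\tau\le\phi^k_\tau$, with equality at $w^k$.

**Lemma 5.1.** *For each step $k$, some selection satisfies $\rho(\Lambda^k_\tau)<1$ and $w^{k+1}=\phi^k_\tau(w^{k+1})$.*

*Proof.* The dual of the linear program (3) has constraints $y\ge0$ and $\sum_{i,q}y_{i,q}(E_q-\lambda^k_{i,q})=\mathbf 1$, where the $E_q$ are the coordinate vectors. A basic optimal solution has at most $|\mathbb P|$ nonzero entries. It needs at least one for each $q$, so it has exactly one. This defines $\tau$ and a positive vector $y$ with $y^\top\Lambda_\tau^k=y^\top-\mathbf 1^\top$. Hence $\rho(\Lambda_\tau^k)<1$. Complementary slackness gives the equality. ∎

### 5.1 Reluctant runs

A run is *reluctant* if it keeps each selected pair for as long as that pair remains optimal. This is a standard rule in policy iteration; see for instance [MS26]. Call $u\in\mathbb R^{\mathbb P}$ a *witness at step $k$* if $u\le f_\tau(u)$ for some $\tau$ with $\rho(\Lambda^k_\tau)<1$. Inequalities of the form $u\le f_\tau(u)$ are also used in [GS12] to evaluate max-strategies.

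**Proposition 5.2 (Certified stopping).** *A reluctant run has the following properties.*

1. *Every witness is at most $w^\infty$.*
2. *If the run is infinite, $w^\infty$ is a witness at all sufficiently late steps.*
3. *Let $\varepsilon>0$ be rational. For algebraic data, initial bounds and multipliers, it is decidable whether some witness at step $k$ lies within $\varepsilon$ of $w^k$ in the maximum norm. A positive answer implies $\|w^k-w^\infty\|_\infty\le\varepsilon$, and every infinite run eventually receives one.*

*Proof.* **1.** Let $u$ be a witness at step $k$, and omit the subscript $\tau$. From $u\le\phi^k(u)$ and $\phi^k(w^{k+1})\le w^{k+1}$ we get $(I-\Lambda^k)(w^{k+1}-u)\ge0$. Hence $a:=w^{k+1}-u\ge0$. If there is a next step, then

$$\Lambda^{k+1}a\le f(w^{k+1})-u\le\phi^k(w^{k+1})-u\le a.$$

In any row where equality holds throughout, the old pair is still optimal and has been kept.

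Suppose that $\rho(\Lambda^{k+1})\ge1$, and let $y\ge0$ be a left Perron vector. Then $y^\top(a-\Lambda^{k+1}a)\le0$, so equality holds in every row of the support of $y$. Thus $y^\top\Lambda^k=y^\top\Lambda^{k+1}$, contradicting $\rho(\Lambda^k)<1$. So $u$ remains a witness, and by induction it lies below all later iterates.

**2.** Some $\tau$ occurs in Lemma 5.1 for infinitely many $k$. For these $k$ we have $w^{k+1}\le\phi^k_\tau(w^k)=f_\tau(w^k)$. Upper semicontinuity gives $w^\infty\le f_\tau(w^\infty)$. So $w^\infty$ is a witness at such a step, and it remains one.

**3.** The condition $\rho(\Lambda)<1$ says that $I-\Lambda$ has a nonnegative inverse. The test is therefore a first-order sentence over the reals, which is decidable. The remaining claims follow from parts 1 and 2. ∎

Thus reluctance removes the obstruction of Theorem 4.5. It does not affect Theorems 4.3 and 4.4, which hold for all runs.

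### 5.2 Stopping on a tolerance

The implementation in [AGM15] stops when $\|F(w^k)-w^k\|_\infty\le\delta$. By Theorem 4.5, this test need not certify closeness to the limit. It does stop within an a priori bound. The proof uses an elementary fact about algebraic functions.

**Lemma 5.3.** *Let $J$ be an interval of length $L\in(0,\infty)$, and let $y:J\to\mathbb R_+^n$. Suppose that each coordinate satisfies $P_q(t,y_q(t))=0$ on $J$, for a nonzero polynomial $P_q$ of degree at most $D$, where $D\ge1$. Then there are $t<t'$ in $J$ with*

$$t'-t\ge\frac{L}{2n(D+1)^{2n+3}},\qquad y(t')\le9D^2\,y(t).$$

*Proof.* Write $P_q=\sum_ja_{q,j}(t)Y^j$. The nonzero polynomials $a_{q,j}$ have at most $nD(D+1)$ complex roots in total. Some open subinterval of $J$, of length at least $L/(n(D+1)^2)$, contains none of their real parts. Cut it into $2D+1$ equal parts, and let $J'$ be the middle one. Every root is at distance at least $D|J'|$ from $J'$. So each nonzero $|a_{q,j}|$ is positive on $J'$ and varies there by a factor of at most $(1+1/D)^D<3$.

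If $t\in J'$ and $y_q(t)>0$, the terms $a_{q,j}(t)y_q(t)^j$ sum to zero and are not all zero. The two largest in modulus, with indices $i<j$, are then within a factor $D$ of each other. Give the coordinate $q$ the type $(i,j)$ at $t$, or the type $0$ if $y_q(t)=0$.

There are at most $\Theta=(D+1)^{2n}$ lists of types. Among $\Theta+1$ equally spaced points spanning $J'$, two points $t<t'$ have the same list. Their distance is at least $|J'|/\Theta$, as required. A coordinate of type $0$ vanishes at both. A coordinate of type $(i,j)$ satisfies

$$y_q(t')^{j-i}\le D\left|\frac{a_{q,i}(t')}{a_{q,j}(t')}\right|\le9D\left|\frac{a_{q,i}(t)}{a_{q,j}(t)}\right|\le9D^2y_q(t)^{j-i}.\qquad∎$$

Let $N$ be the total number of scalar unknowns and equations in the programs (1), over all $(i,q)$, when SOS polynomials are represented by Gram matrices.

We use quantifier elimination in the following form [BPR06, Theorem 14.16]. Consider a formula over the reals with a bounded number of quantifier blocks and free variables, at most $N'$ variables in all, and at most $N'$ polynomials of degree at most two. It is equivalent to a quantifier-free formula whose polynomials have degrees summing to at most $2^{(N')^{O(1)}}$, whatever the real coefficients.

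**Theorem 5.4 (Uniform iteration bound).** *There is $C=2^{N^{O(1)}}$, depending only on $N$, such that every run has the following properties. Put $\delta_k=\|w^k-w^{k+1}\|_1$ and $\Delta=\|w^0-b\|_1$.*

1. *For every $\delta>0$, we have $\sum_{k:\,\delta_k\le\delta}\delta_k\le C\delta$.*
2. *For $0<\delta<\Delta$, at most $2C\lceil\log_2(\Delta/\delta)\rceil$ steps are taken from iterates with $\|F(w^k)-w^k\|_\infty>\delta$.*

*Proof.* **1.** Fix $\delta$, a selection $\tau$ and a number $M$. Let $Z$ be the set of tuples $(w,\Lambda,\beta,Q,y)$, together with factors of Gram matrices, such that all coordinates lie in $[-M,M]$ and:

- the rows of $(\Lambda,\beta)$ are pairs for $\tau$ that are certified by these factors and optimal at $w$;
- $Q\ge0$ and $Q(I-\Lambda)=I$;
- $y=w-\Lambda w-\beta\ge0$ and $\mathbf 1\cdot Qy\le\delta$.

Optimality is an intersection of closed conditions, one for each competing certified pair. So $Z$ is compact, and it is defined with one universal block by $N^{O(1)}$ polynomials of degree at most two.

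Take two tuples of $Z$ with $y'\le Ky$, where $K>0$. Optimality at $w'$ gives $\Lambda'w'+\beta'\le\Lambda w'+\beta$. Hence $(I-\Lambda)(w'-w)\le y'-y\le Ky$. Multiplying by $Q$ and summing, we get

$$\mathbf 1\cdot w'-\mathbf 1\cdot w\le K\delta. \tag{12}$$

Let $Y_\tau$ be the set of values of $\mathbf 1\cdot w$ on $Z$. For $t\in Y_\tau$, let $y(t)$ be the lexicographically least $y$ among the tuples with $\mathbf 1\cdot w=t$. It exists by compactness. The set $Y_\tau$ and the graph of each $y_q$ are defined with at most three quantifier blocks. Quantifier elimination gives $D=2^{N^{O(1)}}$ with two properties.

- The set $Y_\tau$ is a union of at most $2D+1$ intervals or points.
- Each graph lies in the zero set of a nonzero polynomial of degree at most $D$. Indeed, a graph has empty interior, so the product of the nonzero polynomials in its description vanishes on it.

Apply Lemma 5.3 with $n=|\mathbb P|$, and then (12) with $K=9D^2$. Every interval in $Y_\tau$ has length at most $18nD^2(D+1)^{2n+3}\delta$. There are $(|\mathcal I|+1)^n$ selections. So $\bigcup_\tau(Y_\tau+[-\delta,0])$ has measure at most $C\delta$, with $C=2^{N^{O(1)}}$ independent of $M$ and $\delta$.

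Now take finitely many steps with $\delta_k\le\delta$. For each of them, Lemma 5.1 provides a tuple with $w=w^k$, $y=w^k-f_\tau(w^k)\ge0$ and $Qy=w^k-w^{k+1}$. For $M$ large enough, all these tuples belong to the corresponding sets $Z$. The intervals $(\mathbf 1\cdot w^{k+1},\mathbf 1\cdot w^k]$ are disjoint, have lengths $\delta_k$, and lie in the union above. This proves the claim.

**2.** By (4), each step in question has $\delta<\delta_k\le\Delta$. By part 1, each range $(2^{-j-1}\Delta,2^{-j}\Delta]$ contains $\delta_k$ for at most $2C$ indices $k$. It remains to sum over $0\le j<\lceil\log_2(\Delta/\delta)\rceil$. ∎

### 5.3 Details of the running example

**Proposition 5.5 (Exponential lower bound).** *On the running example, which has $r+4$ variables, every run of the complete analysis with $m=1$ is infinite. For $0<\delta\le2^{-4r-10}$, it needs at least $2^{r-3}\log_2(1/\delta)$ steps to reach $\|F(w^k)-w^k\|_\infty\le\delta$.*

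*Proof.* By Proposition 3.2, $e^1=(\frac14,\frac14)$. The points of $[0,\frac14]^2$ with $e_1>0$ are regular, and only the nonconstant pieces are active there. The first of these pieces has slope $1-e_1^{B-1}$, so (6) gives

$$e_1^k=\tfrac14(1-1/B)^{k-1}.$$

As in (11), the residual of the second coordinate at $k\ge2$ is

$$\tfrac12\big(e_1^{k-1}-e_1^k\big)^2=\frac{(1-1/B)^{2(k-2)}}{32B^2}\ge\frac{2^{-4k/B}}{32B^2},$$

where we used $(1-1/B)^B\ge\frac14$. The last bound also holds for $k=0,1$, where the residual is at least $1/32$. Since $32B^2\le\delta^{-1/2}$, a residual at most $\delta$ forces $2^{-4k/B}\le\delta^{1/2}$. This is the claim. ∎

Here $N$ and $\Delta$ are polynomial in $r$. The optimal factor in Theorem 5.4(2) is therefore $2^{N^{\Theta(1)}}$.

## 6 Conclusion

The convergence theorem for SOS policy iteration cannot be supplemented with a decidable criterion for termination, even for quadratic templates and a single linear update. If arbitrary optimal multipliers are allowed, it cannot be supplemented with a computable error bound either. Reluctant selection restores certified approximation of the limit, and a residual tolerance always stops the iteration within a uniform bound.

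The dimension of our undecidable instances depends on the size of a universal counter machine, and we have not tried to minimize it. We leave open the smallest number of templates for which termination is undecidable.
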